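# Sharp Error Bounds for Sublinear-Time Approximate MCMC Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampled Metropolis-Hastings (MH) transitions decide whether to accept a proposal by running a sequential $t$-test with tolerance $\varepsilon$ on mini-batches of $m$ out of $N$ terms. Chen, Mansinghka and Ghahramani stated that on a finite or compact parameter space the error of this test tends to zero uniformly as $\varepsilon\to0$. This paper determines the size of the error, on an arbitrary parameter space. If $L=\log(1/\varepsilon)$ and $\kappa$ is a standardized moment of order $p>2$, then for large $N$ the worst-case error has order

$$\min\Big\{1,\ \varepsilon L\log(N/m)+(\kappa/m)^{p/2-1}L^{-p/2}+e^{-\Theta(m/\kappa)}\Big\}.$$

The last term is caused by near-ties. We give a condition under which it vanishes with $\varepsilon$, and show that the earlier statement for compact spaces is false without some such condition. For proposals at the scale of the posterior, we find the exact limit of the acceptance probability at the critical tolerance $\varepsilon\asymp1/(\log N\log\log N)$. We also prove that the approximate chain inherits uniform ergodicity at every tolerance, with no further assumptions.

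## 1 Introduction

An exact MH update of a global variable reads all $N$ of its dependencies. Korattikara et al. (2014) proposed to read them in random order and stop as soon as a $t$-test is confident of the outcome. Chen et al. (2014) carried this *austerity* test over to probabilistic programs. It suits that setting because it needs no analytic information about the model.

The error of the test is poorly understood. Korattikara et al. computed it numerically, assuming that the test statistics are jointly Gaussian. Chen et al. dropped that assumption and stated a qualitative convergence theorem for fixed $N$. Bardenet et al. (2014, 2017) reported experiments in which the Gaussian approximation fails. Perturbation theory turns a bound on the acceptance error into a bound on the bias (Mitrophanov, 2005; Pillai and Smith, 2014; Rudolf and Schweizer, 2018), but takes the former as input. The large deviation theorem of Hu et al. (2007) covers a single $t$-test on a finite population. Its range is limited by the largest element of the population, and for heavy tails this excludes the first and last batches.

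Later work obtained guarantees by changing the algorithm. The confidence sampler of Bardenet et al. (2014) and the exact samplers of Cornish et al. (2019) and Zhang et al. (2020) require the user to supply bounds on the log-likelihood terms. The test of Seita et al. (2017) uses a different acceptance function. Johndrow et al. (2020) proved limits on the speed-up available from subsampling. To our knowledge, the dependence of the original test's error on $\varepsilon$, $m$ and $N$ has remained undetermined.

We make three contributions, all for the unmodified algorithm. The first is an explicit error bound that needs neither compactness nor continuity, together with a matching lower bound. The second is a limit law showing that, at the critical tolerance, the test behaves as a mixture of the exact rule and a fair coin. The third is an ergodicity result whose only hypothesis is uniform ergodicity of the exact chain.

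The inflation of error under repeated testing is classical (Darling and Erdős, 1956; Armitage et al., 1969). Our proofs use the martingale of Serfling (1974), the truncation method of Fuk and Nagaev (1971), the method of mixtures of Robbins and Siegmund (1970), and the cyclic shift argument of Dvoretzky and Motzkin (1947).

## 2 Background on Subsampled MH Transitions

### 2.1 The Sequential Test on a Partitioned Scaffold

Let $\theta,\theta^*\in\Theta$ be the current and proposed values of a variable, and let $q$ be the proposal kernel. The part of the execution trace affected by the proposal, its *scaffold*, splits into one global section and $N$ local sections. These contribute real numbers $g$ and $l_1,\dots,l_N$ to the log acceptance ratio:

$$\Lambda=g+\sum_{i=1}^N l_i,\qquad P_a(\theta,\theta^*)=\min\{1,e^\Lambda\}.$$

The $l_i$ are treated as fixed numbers, so the local sections may be dependent under the model. Given $u\sim\mathrm{Uniform}[0,1]$, the exact rule accepts when $\mu>\mu_0$, where

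$$\mu=\frac1N\sum_i l_i,\qquad \mu_0=\frac{\log u-g}{N}.$$

Put $\sigma^2=N^{-1}\sum_i(l_i-\mu)^2$. The test below is exact when $\sigma=0$, so assume $\sigma>0$. Let $X_1,\dots,X_N$ be the numbers $(l_i-\mu)/\sigma$ in uniformly random order, and write

$$S_n=\sum_{i\le n}X_i,\qquad W_n=\sum_{i\le n}\Big(X_i-\frac{S_n}{n}\Big)^2,\qquad s_n^2=\frac{W_n}{n-1},\qquad \Delta=\frac{\mu_0-\mu}{\sigma}.$$

The $t$-statistic with the finite population correction is

$$Z_n=\frac{S_n-n\Delta}{s_n\sqrt{n(N-n)/(N-1)}}.$$

Throughout, $0<\varepsilon\le1/10$, $L=\log(1/\varepsilon)$, $m\ge2$, and $N\ge2m$ is a multiple of $m$. Let $t_d$ be the upper $\varepsilon$-quantile of Student's distribution with $d$ degrees of freedom.

**Definition 1.** The *looks* are $n=m,2m,\dots,N-m$. The *sequential test* stops at the first look with $s_n>0$ and $|Z_n|>t_{n-1}$, and accepts if $Z_n>0$. If there is no such look, it applies the exact rule. Its acceptance probability is $P_{a,\varepsilon}(\theta,\theta^*)$.

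This is Algorithm 2 of Chen et al. (2014).

### 2.2 The Existing Guarantee

Theorem 1 of Chen et al. states that $\sup_{\theta,\theta^*}|P_{a,\varepsilon}-P_a|\to0$ as $\varepsilon\to0$ if $\Theta$ is finite, or if $\Theta$ is compact and the likelihood is continuous. The proof takes a union bound over the looks. It needs a uniform lower bound on $s_l^*/\max_i|l_i|$, where $s_l^*$ is the smallest positive standard deviation of a subset of the $l_i$.

In the compact case that proof relies on continuity of $s_l^*$. However, $s_l^*$ can jump where two of the $l_i$ merge. Section 4.1 shows that the statement itself can fail.

## 3 Error Control via Moments and Near-Ties

### 3.1 Two Parameters of a Scaffold

Fix $p>2$ and put $r=p/2-1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

**Definition 2.** A *moment parameter* is any number $\kappa$ with $\mathbb E|X_1|^p\le\kappa^r$.

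Necessarily $\kappa\ge1$. For $p=4$ the smallest choice is the kurtosis of the $l_i$. The choice $\kappa=N$ is always valid because $X_1^2\le N$, so Definition 2 excludes no model.

**Definition 3.** The *near-tie probability* at scale $s$ is

$$\omega(s)=\mathbb P\Big(0<\max_{i\le n}X_i-\min_{i\le n}X_i\le s\ \text{ for some look } n\Big).$$

We have $\omega(s)\le\mathbb P(|X_1-X_2|\le s)$. For each fixed pair $(\theta,\theta^*)$, $\omega(s)=0$ when $s$ is small. The algorithm uses neither parameter.

### 3.2 A Sharp Bound for General Problems

Proofs of the following results are in the appendix.

**Theorem 1.** *There is $C_*=C_*(p)$ such that the following holds with $k_*=\lceil C_*\kappa\log L\rceil$. For every $\theta,\theta^*$ and $u$, the sequential test disagrees with the exact rule with probability at most*

$$C\,\varepsilon L\log\frac Nm+C\Big(\frac\kappa m\Big)^{r}L^{-p/2}+R,\tag{1}$$

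*where*

$$R=\min\Big\{4e^{-cm/\kappa},\ \omega\big(7\sqrt{k_*L}\;\varepsilon^{1/k_*}\big)\Big\}.$$

*Hence (1) also bounds $|P_{a,\varepsilon}-P_a|$. If $m\ge k_*$, the term $R$ may be omitted.*

For fixed $\kappa$, the argument of $\omega$ tends to zero with $\varepsilon$. Suppose that $\Theta$ is finite, or that $s_l^*/\max_i|l_i|$ is bounded below. Then $\omega$ vanishes near zero uniformly in $(\theta,\theta^*)$, and (1) with $\kappa=N$ gives uniform convergence with a rate. This covers the cases in which the earlier proof is valid. The bound also applies to unbounded $\Theta$, to discontinuous likelihoods, and to growing $N$.

**Remark.** If $m$ does not divide $N$ and the last batch has size $m'<m$, the same proof gives (1) with $m'$ in place of $m$ in the first two terms.

Each term of (1) has its own cause. The first is the cost of repeated testing. The second arises at the last looks, where the finite population correction narrows the threshold although an outlier may still be unread. The third arises at the first looks, where the sample variance can be far too small.

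All three are necessary. Let $\delta^*(\varepsilon,N,m,\kappa)$ be the supremum of $|P_{a,\varepsilon}-P_a|$ over all $(g,l_1,\dots,l_N)$ with moment parameter $\kappa$. Every such vector occurs in a model with two parameter values. To see this, take prior odds $e^g$, a proposal that swaps the two values, and $N$ observed successes with probabilities $e^{-K}$ and $e^{l_i-K}$ for large $K$.

**Theorem 2.** *There are $\varepsilon_0>0$ and $\kappa_0$, depending only on $p$, such that for $\varepsilon\le\varepsilon_0$, $\kappa_0\le\kappa\le m$ and $N\ge(mL)^{p+16}$,*

$$\delta^*(\varepsilon,N,m,\kappa)\ \ge\ c\min\Big\{1,\ \varepsilon L\log\frac Nm+\Big(\frac\kappa m\Big)^rL^{-p/2}+e^{-8m/\kappa}\Big\}.$$

In this range the two theorems determine $\delta^*$ up to a constant factor once $m\ge C_*\kappa\log\log(1/\varepsilon)$. For smaller $m$, the only further gap is the constant in the last exponent.

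### 3.3 The Critical Tolerance

The first term of (1) also appears outside the worst case. Call a sequence of problems *posterior-scale* if $\kappa$, $\Lambda$ and $\log(\sigma\sqrt N)$ are bounded. This is the regime of random walk proposals with steps of order $N^{-1/2}$ in a regular model.

**Theorem 3.** *Consider a posterior-scale sequence with $\varepsilon\to0$ and $R\to0$. If $\varepsilon L\log(N/m)\to\gamma\in[0,\infty]$, then*

$$P_{a,\varepsilon}=e^{-2\gamma}P_a+\frac{1-e^{-2\gamma}}2+o(1).$$

For fixed $m$, $\gamma=0$ is equivalent to $\varepsilon=o\big(1/(\log N\log\log N)\big)$.

### 3.4 Ergodicity at Every Tolerance

Let $\mathcal T$ and $\mathcal T_\varepsilon$ be the exact and approximate kernels, $\Pi$ the target distribution, and $\|\cdot\|$ the total variation distance. Let $\delta(\varepsilon)$ be the supremum of (1) over $\theta,\theta^*$.

**Corollary 1.**

1. *If $\mathcal T$ is uniformly ergodic, then so is $\mathcal T_\varepsilon$ for every $\varepsilon$. Its stationary distribution $\Pi_\varepsilon$ satisfies $\|\Pi_\varepsilon-\Pi\|\to0$ as $\varepsilon\to0$.*
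2. *If $\sup_{\theta,\theta'}\|\mathcal T^k(\theta,\cdot)-\mathcal T^k(\theta',\cdot)\|\le1/2$, then $\|\Pi_\varepsilon-\Pi\|\le2k\,\delta(\varepsilon)$.*
3. *Consider a sequence of problems with $\varepsilon\to0$ and $\varepsilon L\log(N/m)\to\gamma$. Suppose that, for $\theta\sim\Pi$ and $\theta^*\sim q(\theta,\cdot)$, the quantities $\kappa,\Lambda,\log(\sigma\sqrt N)$ are bounded in probability and $R\to0$ in probability. Then every stationary distribution of $\mathcal T_\varepsilon$ satisfies*
$$\|\Pi_\varepsilon-\Pi\|\ge\tfrac14(1-e^{-2\gamma})\,\|\Pi q-\Pi\|-o(1).$$

Part 1 gives the conclusion of the corollary of Chen et al. without compactness, continuity or smallness of $\varepsilon$. It holds even when the acceptance probabilities do not converge uniformly. Part 2 is the standard perturbation bound, with Theorem 1 as input.

## 4 Examples

### 4.1 A Categorical Model on a Compact Domain

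Fix $m$ and let $\alpha=2^{-N-1}$. Let $\Theta$ be the set of probability vectors on $\{A,B,C\}$ with all entries at least $\alpha$. It is compact, and the likelihood is smooth and positive. Use a uniform prior and a uniform independence proposal, so that $g=0$. The data contain one $C$, and the rest are split as evenly as possible between $A$ and $B$. Take

$$\theta=\Big(\frac{1-\alpha}2,\frac{1-\alpha}2,\alpha\Big),\qquad\theta^*=\Big(\frac{1+\xi}4,\frac{1-\xi}4,\frac12\Big).$$

The observation $C$ contributes $N\log2$. As $\xi\downarrow0$, the contributions of $A$ and $B$ stay distinct and both tend to $-\log(2-2\alpha)>-\log 2$. Thus $P_a=1$ for small $\xi$.

Fix $\varepsilon$ and $u>(2-2\alpha)^{-N}$. Let $E$ be the event that some look has seen both $A$ and $B$ but not $C$. On $E$, the statistic at the first such look tends to $-\infty$ as $\xi\downarrow0$, and all earlier looks have $s_n=0$. The test therefore rejects for small $\xi$. It follows that

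$$\inf_\varepsilon\ \sup_{\theta,\theta^*}|P_{a,\varepsilon}-P_a|\ \ge\ \big(1-(2-2\alpha)^{-N}\big)\,\mathbb P(E).$$

The right side tends to $1$ as $N\to\infty$. Compactness and continuity therefore do not imply uniform convergence.

### 4.2 Exponential Families on Unbounded Domains

Suppose $l_i=\langle\theta^*-\theta,F(x_i)\rangle+\text{const}$, with $\Theta$ any subset of the natural parameter space. Let the $x_i$ be iid from a law, not necessarily in the model, under which $F(x)\in\mathbb R^D$ has a finite $p$th moment and lies in any given affine hyperplane with probability zero. For fixed $m$, almost surely,

$$\varepsilon=o\Big(\frac1{\log N\log\log N}\Big)\quad\Longrightarrow\quad\sup_{\theta,\theta^*\in\Theta}|P_{a,\varepsilon}-P_a|\to0.\tag{2}$$

Indeed, let $\bar F$ and $\hat\Sigma$ be the empirical mean and covariance. For all pairs,

$$\mathbb E|X_1|^p\le\lambda_{\min}(\hat\Sigma)^{-p/2}\,N^{-1}\sum_i|F(x_i)-\bar F|^p,$$

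which is eventually bounded. The uniform law of large numbers over slabs gives

$$\limsup_N\ \sup_{\theta,\theta^*}\omega(s)\le\sup_{|v|=1,\,b}\mathbb P\big(|\langle v,F(x)\rangle-b|\le Ks\big),$$

with $K$ depending on the law. By tightness and compactness of the sphere, this tends to zero with $s$. Theorem 1 now gives (2).

### 4.3 A Gaussian Location Model

Specialize Section 4.2 to the model $\mathcal N(\theta,1)$ on $\Theta=\mathbb R$, with a flat prior and proposal $\mathcal N(\theta,1/N)$. Let $\varepsilon\to0$ and $\varepsilon L\log N\to\gamma$.

The pair $\theta=\bar x-N^{-1/2}$, $\theta^*=\bar x+N^{-1/2}$ has $P_a=1$, while Theorem 3 gives $P_{a,\varepsilon}\to(1+e^{-2\gamma})/2$. So among tolerances tending to zero, the condition in (2) is also necessary. Moreover $\Pi=\mathcal N(\bar x,1/N)$ and $\Pi q=\mathcal N(\bar x,2/N)$. By Corollary 1(3), the stationary bias stays bounded away from zero when $\gamma>0$.

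## 5 Discussion

The two tuning parameters of the test do different work. Lowering $\varepsilon$ controls repeated testing, and for that purpose the normal critical value need only grow like $\sqrt{\log\log N}$. It does little against unread outliers, whose effect can decay as a power of $1/\log(1/\varepsilon)$. In the worst case it does nothing against near-ties. Both of those errors are controlled by the ratio $m/\kappa$.

We have not optimized the constants, so (1) describes scaling and is not a numerical certificate. The lower bounds concern this particular test. They do not apply to tests whose tolerance varies between looks, such as those built on the confidence sequences of Waudby-Smith and Ramdas (2020).

## A Proof of Theorem 1

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and define $z$ by $\bar\Phi(z)=\varepsilon$. Then $1\le z\le\sqrt{2L}$. As $\varepsilon\to0$, we have $z^2\sim2L$ and $z\varphi(z)\sim2\varepsilon L$. Put $v_n=n(N-n)/N$, and let $\mathbb E_j$ denote expectation given $X_1,\dots,X_j$.

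We use two facts about sampling without replacement. The averages $n^{-1}\sum_{i\le n}f(X_i)$ form a reverse martingale. The expectation of a continuous convex function of $\sum_{i\le n}f(X_i)$ is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). With Doob's inequality, these give a maximal form of Bernstein's inequality. If $\operatorname{Var}f(X_1)\le v$ and $|f(X_1)-\mathbb Ef(X_1)|\le b$, then

$$\mathbb P\Big(\exists n\ge k:\ \Big|\frac1n\sum_{i\le n}f(X_i)-\mathbb Ef(X_1)\Big|\ge y\Big)\le2\exp\Big(-\frac{ky^2}{2v+2by/3}\Big).\tag{3}$$

**Lemma 1.** *For all $d\ge1$, $t_d\ge z$ and $t_d\ge\varepsilon^{-1/d}/7$. If $\varepsilon$ is small enough and $d\ge z^9$, then $t_d\le z+3z^{-2}$.*

*Proof.* The Student tail at $x>0$ is $\mathbb E\bar\Phi(x\sqrt V)$ with $V\sim\chi^2_d/d$. The function $v\mapsto\bar\Phi(x\sqrt v)$ is convex, so Jensen's inequality gives $t_d\ge z$.

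The Student density at $y>0$ is at least $\pi^{-1}(1+y/\sqrt d)^{-d-1}$. Integrating from $t_d\ge1$ gives

$$\varepsilon\ge(\pi\sqrt d)^{-1}(1+t_d/\sqrt d)^{-d}\ge(2\pi t_d)^{-d}.$$

Finally, $\mathbb P(V<1-\eta)\le e^{-d\eta^2/4}$. With $\eta=z^{-3}$ and $z$ large, the tail at $z+3z^{-2}$ is at most

$$\bar\Phi(z+z^{-2})+e^{-z^3/4}\le\varepsilon e^{-1/z}+e^{-z^3/4}\le\varepsilon.\qquad\square$$

**Lemma 2.** *For $0<\eta\le1/2$ and real $k>0$,*

$$\mathbb P\big(\exists n\ge k:\ W_n<(1-\eta)n\big)\le4\exp\big(-c\,\eta^{2+1/r}k/\kappa\big).$$

*Proof.* Let $\tau=\kappa(4/\eta)^{1/r}\ge1$, and let $\psi$ clip its argument to $[-\sqrt\tau,\sqrt\tau]$. Since $\mathbb E[X_1^2;X_1^2>\tau]\le\kappa^r\tau^{-r}=\eta/4$, we have $\mathbb E\psi(X_1)^2\ge1-\eta/4$ and $|\mathbb E\psi(X_1)|\le\eta/4$.

Apply (3) to $\psi$ and $\psi^2$ with $v=\tau$, $b=2\tau$ and $y=\eta/4$. Outside the two exceptional events, the empirical variance of $\psi(X_1),\dots,\psi(X_n)$ is at least $1-\eta/2-\eta^2/4\ge1-\eta$ for all $n\ge k$. Because $\psi$ is 1-Lipschitz, $W_n/n$ is at least that variance. $\square$

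**Lemma 3.** *Let $1\le k\le N/2$ be an integer, $h=\kappa/k$, and $I_k=\{n:k\le\min(n,N-n)\le2k\}$. For $x\ge2$,*

$$\mathbb P\big(\exists n\in I_k:\ |S_n|\ge x\sqrt{v_n}\big)\le Cxe^{-x^2/2}+Ch^rx^{-p}.$$

*Proof.* Since $S_N=0$, reversing the order of the sample exchanges $n$ with $N-n$ and changes the sign of the sum. We may also negate the population. It therefore suffices to treat $S_n\ge x\sqrt{v_n}$ for $k\le n\le n_+:=\min(2k,\lfloor N/2\rfloor)$.

The sequence $M_n=NS_n/(N-n)$ is a martingale with increments

$$D_j=\frac N{N-j}\big(X_j-\mathbb E_{j-1}X_j\big),\qquad \mathbb E_{j-1}X_j=-\frac{S_{j-1}}{N-j+1}.$$

For $2\le\alpha\le p$, Hölder's inequality gives $\mathbb E|X_1|^\alpha\le\kappa^{\alpha/2-1}$. At least half the population remains when $j\le N/2$, so $\mathbb E_{j-1}|D_j|^\alpha\le C\kappa^{\alpha/2-1}$. Thus $Y_j=D_j/\sqrt k$ satisfies

$$\sum_{j\le n_+}\mathbb E_{j-1}|Y_j|^\alpha\le C_0h^{\alpha/2-1}.\tag{4}$$

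The event to be bounded is that $\sum_{j\le n}Y_j\ge x\sqrt{w_n}$ for some $n\in[k,n_+]$, where $w_n=Nn/(k(N-n))\in[1,4]$.

For $y>0$ put $Y_j'=\min(Y_j,y)$. Then $\mathbb E_{j-1}Y_j'\le0$ and $|Y_j'|\le|Y_j|$. Some $Y_j'$ differs from $Y_j$ with probability at most $f:=C_0h^ry^{-p}$. Set $c_1=1/(2e^pC_0)$ and $c_2=c_1/(2r)$.

*Case 1: $h\ge e^{-c_2x^2}$.* Take $y=x/2$. We may assume $f<1$. For $\lambda>0$ and $a\le\lambda y$,

$$e^a\le1+a+\tfrac12e^pa^2+\big(|a|/(\lambda y)\big)^pe^{\lambda y}.$$

This follows from Taylor's formula for $a\le p$, and from monotonicity of $e^a/a^p$ for $a>p$. Choose $\lambda=\min\{x/(e^pC_0),\,y^{-1}\log(1/f)\}$. By (4), for every $n\le n_+$,

$$\sum_{j\le n}\log\mathbb E_{j-1}e^{\lambda Y_j'}\le\tfrac12e^pC_0\lambda^2+fe^{\lambda y}\le\tfrac12\lambda x+1.$$

The maximal inequality for nonnegative supermartingales gives

$$\mathbb P\Big(\max_{n\le n_+}\sum_{j\le n}Y_j'\ge x\Big)\le e^{1-\lambda x/2}\le e\,(e^{-c_1x^2}+f).$$

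In this case $e^{-c_1x^2}\le h^re^{-c_1x^2/2}\le Ch^rx^{-p}$, so the lemma holds.

*Case 2: $h<e^{-c_2x^2}$.* We first control $V_n=\sum_{j\le n}\mathbb E_{j-1}Y_j^2$. Let $\eta=x^{-2}$. By Lemma 2, $W_j\ge(1-\eta)j$ for all $j\ge\eta k$, except with probability

$$4\exp\big(-cx^{-6-2/r}/h\big)\le C\big(x^{6+2/r}h\big)^{r+1}\le Ch^rx^{-p}.$$

On this event, $\sum_{i\le j}X_i^2\ge j-2\eta k$ for all $j\le n_+$. Since $\sum_{i\le N}X_i^2=N$, it follows that $\mathbb E_{j-1}X_j^2\le1+2\eta$. Also

$$\sum_{j\le n}\frac{N^2}{(N-j)^2}\le\Big(1+\frac2N\Big)\sum_{j\le n}\frac{N^2}{(N-j)(N-j+1)}=\Big(1+\frac2N\Big)kw_n,$$

and $1/N\le h\le Cx^{-2}$. Hence on this event

$$V_n\le w_n+Cx^{-2}\qquad(k\le n\le n_+).\tag{5}$$

Now take $y=c_2rx/4$ and $\alpha=\min(p,3)$. For $a\le\lambda y$,

$$e^a\le1+a+\tfrac12a^2+|a|^\alpha+|a|^pe^{\lambda y},$$

as one checks separately for $a\le0$, $0<a\le1$ and $a>1$. For $0\le\lambda\le2x$, (4) and the bound on $h$ give

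$$\sum_{j\le n}\log\mathbb E_{j-1}e^{\lambda Y_j'}\le\tfrac12\lambda^2V_n+Cx^\alpha h^{\alpha/2-1}+Cx^pe^{c_2rx^2/2}h^r\le\tfrac12\lambda^2V_n+C.$$

Consider the nonnegative martingale

$$Q_n=\int_0^{2x}\prod_{j\le n}\frac{e^{\lambda Y_j'}}{\mathbb E_{j-1}e^{\lambda Y_j'}}\,d\lambda,\qquad Q_0=2x.$$

Suppose that (5) holds and $\sum_{j\le n}Y_j'\ge x\sqrt{w_n}$. Then the logarithm of the integrand is at least

$$\lambda x\sqrt{w_n}-\tfrac12\lambda^2w_n-C=\tfrac12x^2-\tfrac12w_n\big(\lambda-x/\sqrt{w_n}\big)^2-C.$$

Integrating over $[x/\sqrt{w_n},\,x/\sqrt{w_n}+1]\subset[0,2x]$ gives $Q_n\ge ce^{x^2/2}$. The martingale reaches this level with probability at most $Cxe^{-x^2/2}$. Adding $f$ and the probability that (5) fails proves the lemma. $\square$

Call a look $n$ *misleading* if $s_n>0$ and

$$|S_n|/\sqrt{v_n}+1/z\ge t_{n-1}s_n.$$

The slack $1/z$ will be used in Appendix C.

**Lemma 4.** *Let $1\le k_1\le k_2\le N/2$, with $k_1$ an integer. The probability that some look with $k_1\le\min(n,N-n)\le k_2$ is misleading is at most*

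$$C\varepsilon L\log(2k_2/k_1)+C(\kappa/k_1)^rL^{-p/2}+R.$$

*The term $R$ may be omitted if $m\ge k_*$.*

*Proof.* By enlarging $C$ we may assume $z\ge6$. Cover the looks by the blocks $I_k$ with $k=2^jk_1\le k_2$. There are at most $\log_2(2k_2/k_1)$ blocks. Write $h=\kappa/k$ and $b=(4+2/r)(r+1)+p$.

Suppose $h\le z^{-b}$. By Lemma 2, $s_n\ge1-z^{-2}$ for all $n\ge k$, except with probability $C(z^{4+2/r}h)^{r+1}\le Ch^rz^{-p}$. A misleading look then has $|S_n|\ge(z-2/z)\sqrt{v_n}$. By Lemma 3, the block contains a misleading look with probability at most $C\varepsilon L+Ch^rz^{-p}$.

Suppose $h>z^{-b}$. By Lemma 3, $|S_n|<(z/3)\sqrt{v_n}$ throughout the block, except with probability

$$Cze^{-z^2/18}+Ch^rz^{-p}\le C'h^rz^{-p}.$$

A misleading look then has $t_{n-1}s_n\le z/2$.

Summing over blocks gives the first two terms. It remains to bound the event $E$ that some look $n\ge k_1$ has

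$$0<s_n\le z/(2t_{n-1}).\tag{6}$$

Since $t_{n-1}\ge z$, (6) implies $W_n<n/2$. Lemma 2 therefore gives $\mathbb P(E)\le4e^{-cm/\kappa}$.

For the other bound, set $C_*=p/c$ with this value of $c$. The looks $n\ge k_*$ contribute at most

$$4e^{-c\max(k_1,k_*)/\kappa}\le4e^{-ck_1/(2\kappa)}L^{-p/2}\le C(\kappa/k_1)^rL^{-p/2}.$$

If $m\ge k_*$, there are no other looks. At a look $n<k_*$ satisfying (6), Lemma 1 gives

$$0<\max_{i\le n}X_i-\min_{i\le n}X_i\le\sqrt{2W_n}\le\frac{z\sqrt{2k_*}}{2t_{n-1}}\le7\sqrt{k_*L}\;\varepsilon^{1/k_*}.$$

Definition 3 bounds the probability of this event. $\square$

*Proof of Theorem 1.* If the test stops at $n$ with the wrong decision, then $\Delta$ lies between $0$ and $S_n/n$. Hence $|S_n|\ge|S_n-n\Delta|>t_{n-1}s_n\sqrt{v_n}$, and the look is misleading. Apply Lemma 4 with $k_1=m$ and $k_2=N/2$, and integrate over $u$. For the remark after the theorem, take $k_1=m'$. $\square$

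## B Proof of Theorem 2

We take $\varepsilon_0$ small and $\kappa_0\ge8$ large. Put $b_n=t_{n-1}s_n\sqrt{n(N-n)/(N-1)}$, and let $H$ be the event that $|S_n|>b_n$ at some look, with $s_n=0$ allowed. This event is unchanged by rescaling, so we may compute with centered populations of any variance.

**Lemma 5.** *If a population satisfies the inequality of Definition 2 strictly, then $\delta^*\ge\mathbb P(H)/2$.*

*Proof.* For each ordering and look, $S_n^2-b_n^2$ is a nonzero polynomial in the population values. An arbitrarily small perturbation therefore makes all values distinct and excludes every equality $|S_n|=b_n$. A small enough perturbation preserves the moment condition and every strict crossing.

After negating the population if necessary, the first crossing is negative with probability at least $\mathbb P(H)/2$. Take $g=0$ and $\mu=0$, so that $P_a=1$, and let $\sigma\to\infty$. For each $u$ we have $\Delta\to0$, so the test eventually rejects on all those orderings. $\square$

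We apply the lemma to three populations.

*Near-ties.* Take $\lceil N/\kappa\rceil$ ones, with the rest zeros. The fraction $f$ of ones lies in $[1/\kappa,2/\kappa]$, and

$$\mathbb E|X_1|^p=f^{-r}(1-f)^{p/2}+(1-f)^{-r}f^{p/2}<f^{-r}\le\kappa^r.$$

The event $H$ occurs if the first batch contains only zeros. This has probability at least $(1-4/\kappa)^m\ge e^{-8m/\kappa}$. Thus

$$\delta^*\ge\tfrac12e^{-8m/\kappa}.\tag{7}$$

*Unread outliers.* Let $A=10\sqrt{mL}$ and $j=\lfloor N\kappa^r/(4A^p)\rfloor$. The lower bound on $N$ gives $j\ge1$. Take $j$ copies each of $A$ and $-A$. Fill the rest with equally many values $1$ and $-1$, and one zero if parity requires it.

The variance lies in $[1,3/2]$, because $A^2\ge\kappa$. The $p$th absolute moment is at most $1+\kappa^r/2<\kappa^r$. At the last look $n=N-m$ we have $s_n^2\le2$ and $t_{n-1}\le2\sqrt L$, so $b_n\le3\sqrt{mL}$.

The number $K$ of outliers in the last batch has mean $\lambda=2jm/N$, where

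$$c(\kappa/m)^rL^{-p/2}\le\lambda\le1/2.$$

Thus $\mathbb P(K=1)\ge\mathbb EK-\mathbb EK(K-1)\ge\lambda-\lambda^2\ge\lambda/2$. Given $K=1$, the sum of the other values in that batch has mean zero and variance at most $m$. With probability at least $3/4$ it is at most $2\sqrt m$ in absolute value, and then $|S_n|\ge A-2\sqrt m>b_n$. Hence

$$\delta^*\ge c(\kappa/m)^rL^{-p/2}\ge c/N.\tag{8}$$

*Repeated testing.* Let $U$ be the stationary Ornstein-Uhlenbeck process with covariance $e^{-|s|/2}$. We first show that

$$\mathbb P\Big(\sup_{[0,T]}|U|<x\Big)\le e^{-Tx\varphi(x)/2}.\tag{9}$$

By the spectral theorem for the killed process, the left side is at most $e^{-\lambda_1T}$. Here $\lambda_1$ is the infimum of $\frac12\int_{-x}^xf'^2\varphi\big/\int_{-x}^xf^2\varphi$ over $f$ with $f(\pm x)=0$. Put

$$J=\int_0^x\frac{dy}{\varphi(y)}\le\sqrt{2\pi}\int_0^xe^{xy/2}dy\le\frac2{x\varphi(x)}.$$

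Cauchy-Schwarz gives $f(y)^2\le J\int_0^xf'^2\varphi$ on $[0,x]$. Hence $\int_0^xf^2\varphi\le\frac J2\int_0^xf'^2\varphi$, and likewise on $[-x,0]$. So $\lambda_1\ge1/J$, which proves (9).

Now draw the population as $l_i=B(i)-B(i-1)$ for a Brownian motion $B$. By exchangeability we may read it in this order. Its centered partial sums are the values at integers of the bridge $\beta(s)=B(s)-sB(N)/N$. With $v_s=s(N-s)/N$, the process $\beta(s)/\sqrt{v_s}$ has the law of $U(\log\frac s{N-s})$.

The following hold outside an event of probability $C/N$:

- The population satisfies the moment condition strictly, by Chebyshev's inequality.
- $s_n\le1+z^{-2}$ for all $n\ge\sqrt N$. By the $\chi^2$ tail bound, this fails with probability at most $Ne^{-c\sqrt N/z^4}$.
- $|\beta(s)-\beta(s')|\le N^{1/8}$ whenever $|s-s'|\le m$. By the reflection principle, this fails with probability at most $CNe^{-cN^{1/4}/m}$.

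Suppose also that $|\beta(s)|\ge(z+5/z)\sqrt{v_s}$ for some $s\in[\sqrt N,N/2]$. Let $n$ be the first look at or after $s$. Using $mL\le N^{1/18}$ and Lemma 1,

$$|S_n|\ge(z+4/z)\sqrt{v_s},\qquad b_n\le(z+3z^{-2})(1+z^{-2})^2\sqrt{v_s}\le(z+3/z)\sqrt{v_s}.$$

So $H$ occurs. Apply (9) with $x=z+5/z$ and $T=\log(\sqrt N-1)$. Averaging over the random population shows that some population satisfying the strict moment condition has

$$\mathbb P(H)\ge c\min\{1,\varepsilon L\log N\}-C/N.$$

By (8), the term $C/N$ is at most $C'\delta^*$. Lemma 5 therefore gives $\delta^*\ge c'\min\{1,\varepsilon L\log N\}$. Together with (7) and (8), this proves the theorem. $\square$

## C Proof of Theorem 3

Here constants may also depend on the bounds on $\kappa$, $\Lambda$ and $\log(\sigma\sqrt N)$, and on $u$. We use three published results.

- **Skorokhod embedding** (Hall and Heyde, 1980, Theorem A.1). A square-integrable martingale started at zero, with increments $D_j$, can be realized as $B(\tau_n)$ for a Brownian motion $B$. Conditionally on the past, $\tau_j-\tau_{j-1}$ has mean $\mathbb E_{j-1}D_j^2$ and $b$th moment at most $C_b\mathbb E_{j-1}|D_j|^{2b}$ for $b\ge1$.
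- **The inequality of von Bahr and Esseen (1965).** Martingale differences $\xi_j$ satisfy $\mathbb E|\sum\xi_j|^b\le2\sum\mathbb E|\xi_j|^b$ for $1\le b\le2$.
- **The theorem of Darling and Erdős (1956)**, in Ornstein-Uhlenbeck form. If $x,T\to\infty$ and $Tx\varphi(x)\to a\in[0,\infty]$, then $\mathbb P(\sup_{[0,T]}|U|<x)\to e^{-a}$.

The case $\gamma=0$ follows from Theorem 1. Let $\gamma>0$, so that eventually $\log(N/m)\ge c/(\varepsilon L)$. Put $n_1=\lceil m/\varepsilon\rceil$ and $n_2=\lfloor\varepsilon N\rfloor$. Then $\varepsilon L\log(n_2/n_1)\to\gamma$.

By passing to subsequences we may assume that $\Lambda$ converges. Fix $u$ with $\log u$ different from the limit. Then $|\Delta|=|\log u-\Lambda|/(N\sigma)\asymp N^{-1/2}$.

*Early looks.* For $n\le n_1$ we have $n|\Delta|/\sqrt{v_n}\le C\sqrt{n_1/N}\le1/z$. Any stop at such a look makes it misleading. By Lemma 4, this has probability $O(\varepsilon L^2+L^{-p/2})+R=o(1)$.

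*Late looks.* Let $n_3$ be the last look not exceeding $(1-\varepsilon)N$. By Lemma 4, a wrong stop in $[n_2,n_3]$ has probability $o(1)$. At $n_3$ we have $\mathbb ES_{n_3}^2\le N-n_3\le2\varepsilon N$ and $s_{n_3}^2\le2$. Lemma 2 gives $s_{n_3}>0$ with probability tending to one. So with probability tending to one, $|Z_{n_3}|\ge c\varepsilon^{-1/2}>t_{n_3-1}$. Hence the probability that the test continues past $n_2$ and decides wrongly is $o(1)$.

*Middle looks: approximation.* Embed the martingale of Lemma 3 as $M_n=B(\tau_n)$ for $n\le N/2$, and put $U(s)=e^{-s/2}B(e^s)$. We claim that, with probability tending to one,

$$s_n>0\ \text{ and }\ |Z_n-U(s)|\le z^{-2}\quad\text{whenever } n_1\le n\le2n_2,\ \ |s-\log n|\le2m/n.\tag{10}$$

Consider a block $k\le n\le2k$ with $k=2^jn_1\le2n_2$. Put $\zeta=\min(k/m,N/k)\ge1/(2\varepsilon)$ and $b=\min(p,3)/2>1$. Let $a\in(0,1/2)$ be a sufficiently small constant.

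Hoeffding's comparison and the von Bahr-Esseen inequality give $\mathbb E|k^{-1}\sum_{i\le k}X_i^2-1|^b\le Ck^{1-b}$. Also $\mathbb E(S_k/k)^2\le1/k$. By Doob's inequality for reverse martingales, outside an event of probability $C\zeta^{-a}$,

$$|s_n^2-1|\le C\zeta^{-a}\ \text{ on the block},\qquad\sum_{i\le2k}X_i^2\le4k.$$

The second bound implies that, for $j\le2k$,

$$\mathbb E_{j-1}D_j^2=\frac{N^2}{(N-j)^2}\bigg(\frac{N-\sum_{i<j}X_i^2}{N-j+1}-\frac{S_{j-1}^2}{(N-j+1)^2}\bigg)=1+O(k/N).$$

The martingale $\tau_n-\sum_{j\le n}\mathbb E_{j-1}D_j^2$ has $b$th absolute moment at most $Ck$ at time $2k$. By Doob's inequality, $|\tau_n/n-1|\le C\zeta^{-a}$ on the block, outside a further event of probability $C\zeta^{-a}$. Since $S_n=(1-n/N)B(\tau_n)$, we obtain

$$Z_n=\big(1+O(\zeta^{-a})\big)\,U(\log\tau_n)+O(\zeta^{-1/2}).$$

On $[\log k-1,\log k+2]$, the supremum of $|U|$ and its $\frac14$-Hölder constant have finite means that do not depend on $k$. Both are at most $\zeta^{a/8}$, except with probability $C\zeta^{-a/8}$. Then $|Z_n-U(s)|\le C\zeta^{-a/8}\le z^{-2}$ for the pairs $(n,s)$ in (10) with $n$ in the block. The exceptional probabilities sum over the blocks to $O(\varepsilon^{a/8})$, which proves (10).

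*Middle looks: the decision.* Let $\rho_\pm$ be the first time $s\ge\log n_1$ at which $|U(s)|\ge z_\pm:=z\pm5z^{-2}$. Since $z_\pm\varphi(z_\pm)\sim2\varepsilon L$, the Darling-Erdős theorem gives

$$\mathbb P(\rho_\pm>\log n_2)\to e^{-2\gamma}.$$

By the scale function of $U$, the probability that $U$ returns to zero between $\rho_-$ and $\rho_+$ is at most

$$\int_{z_-}^{z_+}e^{y^2/2}dy\Big/\int_0^{z_+}e^{y^2/2}dy=O(1/z).$$

Assume that it does not return, that (10) holds, and that there is no early stop. By Lemma 1, $z\le t_{n-1}\le z+3z^{-2}$ for $n\ge n_1$.

If $\rho_->\log n_2$, the test continues past $n_2$. If $\rho_+\le\log n_2$, the test stops at a look $n$ no later than the first look at or after $e^{\rho_+}$. Applying (10) at $s=\min(\log n,\rho_+)$ shows that $s\in[\rho_-,\rho_+]$, and hence that $Z_n$ has the sign of $U(\rho_+)$. By the symmetry $U\mapsto-U$, this sign is uniform and independent of $\rho_+$. The remaining case, $\rho_-\le\log n_2<\rho_+$, has probability $o(1)$.

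Combining the three ranges,

$$\mathbb P(\text{accept}\mid u)=\tfrac12(1-e^{-2\gamma})+e^{-2\gamma}\,\mathbf 1\{\log u<\Lambda\}+o(1).$$

Integrating over $u$ by bounded convergence proves the theorem. $\square$

## D Proof of Corollary 1

*Part 1.* Fix $u$ and an ordering of the numbers $y_i=l_i-\mu_0$. If their sum is positive, rotate the ordering to start just after the last minimum of its partial sums. All the new partial sums are positive. If their sum is nonpositive, start just after a maximum, and all the new partial sums are nonpositive. On the rotated ordering, the test is correct whenever it stops.

The test is therefore correct with probability at least $1/N$, for every $u$ and $\varepsilon$. Hence $P_{a,\varepsilon}\ge P_a/N$ and $1-P_{a,\varepsilon}\ge(1-P_a)/N$, which gives $\mathcal T_\varepsilon\ge\mathcal T/N$.

Uniform ergodicity is equivalent to a minorization $\mathcal T^k(\theta,\cdot)\ge\beta\nu(\cdot)$ for all $\theta$, with some $k$, some $\beta>0$ and some probability measure $\nu$. It follows that $\mathcal T_\varepsilon^k(\theta,\cdot)\ge\beta N^{-k}\nu(\cdot)$. So $\mathcal T_\varepsilon$ is uniformly ergodic, and $\mathcal T_\varepsilon^k$ contracts total variation by the factor $1-\beta N^{-k}$. From

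$$\Pi_\varepsilon-\Pi=(\Pi_\varepsilon-\Pi)\mathcal T_\varepsilon^k+(\Pi\mathcal T_\varepsilon^k-\Pi)$$

we get

$$\|\Pi_\varepsilon-\Pi\|\le\frac{kN^k}\beta\|\Pi\mathcal T_\varepsilon-\Pi\|\le\frac{kN^k}\beta\iint|P_{a,\varepsilon}-P_a|\,\Pi(d\theta)\,q(\theta,d\theta^*).$$

The integrand tends to zero at each pair by Theorem 1 with $\kappa=N$. Bounded convergence completes the proof of part 1.

*Part 2.* Theorem 1 gives $\|\mathcal T_\varepsilon(\theta,\cdot)-\mathcal T(\theta,\cdot)\|\le\delta(\varepsilon)$ for all $\theta$. The identity

$$\Pi_\varepsilon-\Pi=\Pi_\varepsilon(\mathcal T_\varepsilon^k-\mathcal T^k)+(\Pi_\varepsilon-\Pi)\mathcal T^k$$

then gives $\|\Pi_\varepsilon-\Pi\|\le k\delta(\varepsilon)+\frac12\|\Pi_\varepsilon-\Pi\|$.

*Part 3.* Theorem 3 holds along every admissible sequence. Its error is therefore uniform over pairs for which $\kappa$, $|\Lambda|$ and $|\log(\sigma\sqrt N)|$ are below a fixed constant and $R$ is below a fixed null sequence. The error is bounded, so under the hypotheses it tends to zero in mean. Accepting with probability $1/2$ gives the kernel $(I+q)/2$, and $\Pi\mathcal T=\Pi$. Therefore

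$$\|\Pi\mathcal T_\varepsilon-\Pi\|=\tfrac12(1-e^{-2\gamma})\|\Pi q-\Pi\|+o(1).$$

Finally,

$$\|\Pi\mathcal T_\varepsilon-\Pi\|\le\|(\Pi-\Pi_\varepsilon)\mathcal T_\varepsilon\|+\|\Pi_\varepsilon-\Pi\|\le2\|\Pi_\varepsilon-\Pi\|.\qquad\square$$
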